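\documentclass[peerreview]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\begin{document}

\title{Levenshtein's Reconstruction Problem with Unique Patterns of Several Insertions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Levenshtein's reconstruction problem, a word has to be recovered from several erroneous copies. We study the variant in which every channel inserts exactly $t$ symbols into a word of $\mathbb{Z}_q^n$ and no two channels use the same insertion pattern. Unambiguous recovery requires $N_q^m(n,t)+1$ channels if the decoder sees the multiset of outputs, and $N_q^{nm}(n,t)+1$ channels if it sees only their set. Junnila, Laihonen, Lehtil\"a and Padavu Devaraj determined both numbers for $t=1$. We prove that
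\[
N_q^{nm}(n,t)=q^t\binom{n+t}{t}-\sum_{s=0}^t\binom{\lfloor n/2\rfloor}{s}\binom{n+t}{t-s}(q-1)^{t-s}
\]
for all $n,t\ge1$ and $q\ge2$, and we list the word pairs attaining this value when $n\ge5$ and $t\ge2$. We also determine $N_q^m(n,t)$ exactly for all fixed $q,t\ge2$ and all sufficiently large $n$: it is attained by one of two explicit word pairs.
\end{abstract}

\section{Introduction}

Reading a DNA-based memory produces many noisy copies of each stored strand. Levenshtein's sequence reconstruction problem \cite{L1,L2} asks how many such copies guarantee that the stored word can be identified. Levenshtein required the copies to be distinct. Junnila, Laihonen and Lehtil\"a \cite{JLL} proposed to require only that the \emph{error patterns} be distinct, so that an output may be repeated. This paper concerns their models in the case of insertions.

We first fix the notation. Throughout, $n,t\ge1$ and $q\ge2$. The length of a word $x$ over $\mathbb{Z}_q$ is $|x|$, the empty word is $\varepsilon$, and $a^h$ consists of $h$ copies of the letter $a$. We write $x\preceq y$ if $x$ is a subsequence of $y$, and $\binom yx$ for the number of embeddings of $x$ in $y$. A word of length $n$ has $n+1$ \emph{gaps}, including its two ends. An \emph{insertion vector} of weight $t$ assigns to each gap a word to be inserted there, the total inserted length being $t$. There are
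\[
M=M_q(n,t)=q^t\binom{n+t}{t}
\]
such vectors, and exactly $\binom yx$ of them turn $x$ into a given $y\in\mathbb{Z}_q^{n+t}$.

\begin{defn}[\cite{JLL,JLLP}]
A word $x\in\mathbb{Z}_q^n$ is sent through $N$ channels, which apply pairwise different insertion vectors of weight $t$. In the \emph{multiset model}, the decoder gets the outputs with their multiplicities. In the \emph{non-multiset model}, it gets the set of outputs and the number $N$. The least $N$ that always determines $x$ is denoted by $N_q^m(n,t)+1$ and $N_q^{nm}(n,t)+1$, respectively.
\end{defn}

The closest earlier result is the following theorem of Junnila, Laihonen, Lehtil\"a and Padavu Devaraj (see also the conference version \cite{ITW}).

\begin{theorem}[\cite{JLLP}]\label{old}
We have $N_q^m(n,1)=N_q^{nm}(n,1)=\lceil (n+2)/2\rceil$.
\end{theorem}

The same paper classifies the \emph{extremal} pairs for $t=1$, that is, the pairs of words that need the most channels, and it settles the case $n=1$. For general $t$, it gives a recursive upper bound on $N_q^m(n,t)$ and a lower bound which is asymptotically $M/(2q)$ for fixed $q$ and $t$. The non-multiset model with $t\ge2$ is left there for later work, with a pointer to a conference article on $t=2$. We have not had access to that article, so we claim no priority for the non-multiset results at $t=2$. For exactly $t$ \emph{deletions} and $n\ge2t+2$, the non-multiset model needs $\binom nt-\binom{\lceil n/2\rceil-1}{t}+1$ channels \cite{JLL}.

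Two kinds of pairs will be central. Both occur in \cite{JLLP}, in the classification for $t=1$ and in computer searches for small parameters. For distinct letters $a,b$ and $|h-k|\le1$, they are
\begin{align*}
\text{type A:}&\quad \{a^{h+1}b^k,\ a^hb^{k+1}\},&& h+k=n-1,\\
\text{type B:}&\quad \{a^{h+1}ba^k,\ a^hba^{k+1}\},&& h+k=n-2.
\end{align*}
For a given $n$, each type is unique up to reversal and renaming of letters.

We extend Theorem~\ref{old} to every $t$. Section~\ref{basics} collects the basic tools. In Section~\ref{nm}, we determine $N_q^{nm}(n,t)$ for all parameters (Corollary~\ref{mainnm}) and the extremal pairs for $n\ge5$ and $t\ge2$ (Theorem~\ref{extremal}). In Section~\ref{mult}, we determine $N_q^m(n,t)$ for fixed $q,t\ge2$ and sufficiently large $n$ (Theorem~\ref{mainm}). Section~\ref{conc} states what remains open. Two technical proofs are placed in the Appendix.

\section{Basics}\label{basics}

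For distinct $x,x'\in\mathbb{Z}_q^n$, let $D(x,x')$ be the number of insertion vectors of weight $t$ that turn $x$ into a word $y$ with $x'\not\preceq y$. Put
\begin{equation}\label{defs}
N^m_{x,x'}=\sum_{y\in\mathbb{Z}_q^{n+t}}\min\left\{\binom yx,\binom y{x'}\right\},\qquad
N^{nm}_{x,x'}=M-\max\{D(x,x'),D(x',x)\}.
\end{equation}
By \cite[Eqs.~(3)--(6)]{JLLP}, the numbers $N_q^m(n,t)$ and $N_q^{nm}(n,t)$ are the maxima of these quantities over all $x\ne x'$. Both quantities are invariant under reversal and renaming of letters.

One can decide whether $w\preceq y$ by the \emph{greedy scan}. It reads $y$ from left to right, matches a letter if it equals the currently awaited letter of $w$, and skips it otherwise. Counting supersequences by this scan is classical; see \cite{CS}.

A \emph{run} is a maximal block of equal letters. The \emph{skeleton} $\rho(x)$ is obtained by shrinking every run of $x$ to one letter. A \emph{stretch} of $u$ is a word obtained by lengthening some, possibly none, of the runs of $u$.

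\begin{lemma}\label{runs}
If $\rho(u)\preceq x$, then $\rho(u)\preceq\rho(x)$. If $u\preceq x$ and $\rho(u)=\rho(x)$, then no run of $u$ is longer than the corresponding run of $x$.
\end{lemma}
\begin{proof}
An embedding sends letters of different runs to different runs, in the same order. This gives the first claim. If the numbers of runs are equal, then the $i$th run must go into the $i$th run.
\end{proof}

In particular, if $\rho(x)\ne\rho(x')$, then we may name the words so that $\rho(x')$ is not a subsequence of any stretch of $x$. If $\rho(x)=\rho(x')$, then $r_i$ and $r_i'$ denote the lengths of the $i$th runs of $x$ and $x'$.

\section{Analysis of $N_q^{nm}(n,t)$}\label{nm}

\subsection{Exact Value of $N_q^{nm}(n,t)$}

We begin by removing the dependence on $q$. Let $*$ be a \emph{joker}, a symbol that matches every letter. Inserting $s$ jokers into $x$ gives $\binom{|x|+s}{s}$ \emph{joker words}. Such a word \emph{fails} for $w$ if it does not contain $w$ as a subsequence. Let $P_s(x,w)$ be the number of failing joker words.

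\begin{lemma}\label{joker}
We have $D(x,x')=\sum_{s=0}^t P_s(x,x')\binom{n+t}{t-s}(q-1)^{t-s}$.
\end{lemma}
\begin{proof}
Take an insertion vector counted by $D(x,x')$ and scan its output greedily for $x'$. Replace the matched inserted letters by jokers, and erase the skipped inserted letters. The scan behaves in the same way on the resulting joker word, which therefore fails.

Conversely, take a failing word with $s$ jokers. Its scan never finishes, so some letter is awaited at every moment. To recover an insertion vector, each joker must be replaced by the awaited letter. The $t-s$ erased letters may occupy any $t-s$ of the $n+t$ positions, and each may be any of the $q-1$ letters not awaited at that position.
\end{proof}

The next lemma is the key estimate. Put $\delta(u)=|u|-|\rho(u)|$.

\begin{lemma}\label{key}
Let $w$ be a stretch of $u$, and suppose that $u\not\preceq x$. If $s\ge0$ and $|x|+s\ge|w|-1$, then
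\[
P_s(x,w)\ge\binom{|w|-1-\delta(u)}{s}.
\]
\end{lemma}
\begin{proof}
Put $m=|w|-1-\delta(u)$. Since $u\neq\varepsilon$, we have $m\ge0$. We use induction on $|x|+s$. The claim is clear if $s=0$ or $s>m$. If $|x|+s=|w|-1$, then all $\binom{|w|-1}{s}$ joker words are too short and fail. Hence we may assume that $1\le s\le m$ and $|x|+s\ge|w|$. Then $x\ne\varepsilon$ and $|w|\ge2$.

Write $v^-$ for the word $v$ without its first letter. If $x_1\ne w_1$, then the joker words beginning with $x_1$ give $P_s(x,w)\ge P_s(x^-,w)\ge\binom ms$. Let then $x_1=w_1$. Splitting according to the first symbol, we get
\begin{equation}\label{rec}
P_s(x,w)=P_{s-1}(x,w^-)+P_s(x^-,w^-).
\end{equation}
Both terms satisfy the length condition of the lemma. Note also that $u^-\not\preceq x^-$.

\textbf{Case 1:} The first run of $w$ is longer than that of $u$. Then $w^-$ is a stretch of $u$, and \eqref{rec} is at least $\binom{m-1}{s-1}+\binom{m-1}{s}=\binom ms$.

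\textbf{Case 2:} Both first runs have length one. Then $w^-$ is a stretch of $u^-$ and $\delta(u^-)=\delta(u)$. As $u^-$ does not begin with $x_1$, we also have $u^-\not\preceq x$. The computation of Case 1 applies with $u^-$ in place of $u$.

\textbf{Case 3:} The first runs have the same length, which is at least two. Then $w^-$ is a stretch of $u^-$ and $\delta(u^-)=\delta(u)-1$. The last term of \eqref{rec} alone is at least $\binom ms$.
\end{proof}

\begin{corollary}\label{two}
Let $x,x'\in\mathbb{Z}_q^n$ and $s\ge0$.
\begin{enumerate}
\item If $\rho(x')\not\preceq x$, then $P_s(x,x')\ge\binom{n-1}{s}$.
\item If $\rho(x)=\rho(x')$ and $r_i<r_i'$, then $P_s(x,x')\ge\binom{n-1-r_i}{s}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Lemma~\ref{key} with $w=x'$. For 1), take $u=\rho(x')$. For 2), let $u$ be $\rho(x')$ with its $i$th run stretched to length $r_i+1$. Then $\delta(u)=r_i$, and $u\not\preceq x$ by Lemma~\ref{runs}.
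\end{proof}

For integers $m\ge0$, define the strictly increasing function
\[
F(m)=\sum_{s=0}^t\binom ms\binom{n+t}{t-s}(q-1)^{t-s}.
\]

\begin{theorem}\label{upper}
For all distinct $x,x'\in\mathbb{Z}_q^n$, we have $N^{nm}_{x,x'}\le M-F(\lfloor n/2\rfloor)$.
\end{theorem}
\begin{proof}
We use Lemma~\ref{joker} and Corollary~\ref{two}. If the skeletons differ, then we may assume that $\rho(x')\not\preceq x$, and so $D(x,x')\ge F(n-1)\ge F(\lfloor n/2\rfloor)$.

Otherwise, there are $i$ and $j$ with $r_i<r_i'$ and $r_j'<r_j$. Then $D(x,x')\ge F(n-1-r_i)$ and $D(x',x)\ge F(n-1-r_j')$. Since $r_i+r_j'\le r_i+r_j-1\le n-1$, one of the two arguments of $F$ is at least $\lceil (n-1)/2\rceil=\lfloor n/2\rfloor$.
\end{proof}

The last step, which balances two bounds against each other, has a counterpart in the proof for deletions in \cite{JLL}. We next show that the bound is attained.

\begin{theorem}\label{lower}
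If $x=a^{h+1}b^k$ and $x'=a^hb^{k+1}$ with $a\ne b$, then $N^{nm}_{x,x'}=M-F(\max\{h,k\})$.
\end{theorem}
\begin{proof}
The first $h$ symbols of a joker word of $x$ match $a^h$. The rest contains exactly $k$ letters $b$, so it contains $b^{k+1}$ if and only if it contains a joker. Thus the word fails exactly when all jokers are in the first $h$ positions, and $P_s(x,x')=\binom hs$. By reversal, $P_s(x',x)=\binom ks$. Now apply Lemma~\ref{joker}.
\end{proof}

Taking a pair of type A, we obtain the main result of this section.

\begin{corollary}\label{mainnm}
For all $n,t\ge1$ and $q\ge2$,
\[
N_q^{nm}(n,t)=q^t\binom{n+t}{t}-\sum_{s=0}^t\binom{\lfloor n/2\rfloor}{s}\binom{n+t}{t-s}(q-1)^{t-s}.
\]
In particular, $N_2^{nm}(n,t)=2^t\binom{n+t}{t}-\binom{\lfloor 3n/2\rfloor+t}{t}$.
\end{corollary}

The binary form follows from Vandermonde's identity. It agrees with all 25 non-multiset values found by computer in \cite[Table~II]{JLLP}.

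\subsection{Extremal Word Pairs}

\begin{theorem}\label{extremal}
Let $n\ge5$ and $t\ge2$. For odd $n$, the extremal pairs of the non-multiset model are exactly those of type A. For even $n$, they are exactly those of types A and B.
\end{theorem}
\begin{proof}
Put $g=\lfloor (n-1)/2\rfloor\ge2$, and let $\{x,x'\}$ be extremal. By Corollary~\ref{two}, the skeletons agree, and $\min\{r_i,r_i'\}\ge g$ whenever $r_i\ne r_i'$. Two runs that differ in opposite directions therefore cover at least $2g+1$ letters of each word. For odd $n$, this forces type A. Pairs of type A are extremal by Theorem~\ref{lower}.

Let $n=2g+2$. Up to reversal, the other candidates are the three below. For each of them, Corollary~\ref{two} gives $P_s\ge\binom{g+1}{s}$ for both orders of the words. Hence a candidate is extremal if and only if equality holds in both orders for all $s\le t$.

\textbf{Case 1:} $x=a^{g+2}b^g$ and $x'=a^gb^{g+2}$. One joker never suffices, so $P_1(x,x')=n+1$ and the pair is not extremal.

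\textbf{Case 2:} $x=ca^{g+1}b^g$ and $x'=ca^gb^{g+1}$, where $c\ne a\ne b$. Put two jokers either among the first $g+1$ positions, or at the positions $1$ and $g+2$. The scan passes both jokers and the original $c$ while matching $ca^g$, and then finds only $g$ letters $b$. Thus $P_2(x,x')>\binom{g+1}{2}$, and the pair is not extremal.

\textbf{Case 3:} $x=a^{g+1}cb^g$ and $x'=a^gcb^{g+1}$, where $c\notin\{a,b\}$. If $a\ne b$, then a single joker fails in each of the $g+2$ gaps before $c$, so the pair is not extremal. If $a=b$, then the pair has type B. Call a joker \emph{late} if it is not in the first $g$ positions. A word without late jokers fails, and a word with a joker after $c$ does not. In any other word, the first late joker matches $c$, and the word fails exactly when this joker immediately precedes the original $c$. Therefore $P_s(x,x')=\binom gs+\binom g{s-1}=\binom{g+1}{s}$. By reversal, $P_s(x',x)$ has the same value, and the pair is extremal.
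\end{proof}

\section{Analysis of $N_q^m(n,t)$}\label{mult}

In this section and in the Appendix, $q,t\ge2$ are fixed and $n$ is large. All $O$-terms are uniform in the words involved. We need the constants
\[
\theta=\sum_{j=0}^t\binom tj\Big(\frac1{2q}\Big)^{j}\Big(1-\frac1q\Big)^{t-j}\binom{j}{\lfloor j/2\rfloor}<1
\]
and, for $d\ge1$,
\begin{equation}\label{gamma}
\gamma_d=\sum_{\substack{i\ge0,\ j\ge d,\ i+j\le t\\ i<j<i+2d}}\frac{2^{1-i-j}(q-1)^{t-i-j}}{(t-i-j)!}\min\left\{\frac{j-i}{i!\,j!},\frac{i-j+2d}{(i+d)!\,(j-d)!}\right\}.
\end{equation}
Note that $\gamma_1,\gamma_2>0$ and that $\gamma_d=0$ for $d>t$. Put $\Gamma=\gamma_1+\dots+\gamma_t$.

We first evaluate $N^m_{x,x'}$ to second order for words with two long runs, and then show that it suffices to consider such words.

\subsection{Pairs with Two Long Runs}

Consider the words
\begin{equation}\label{form}
x=a^{h+1}Vb^k,\qquad x'=a^hVb^{k+1},
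\end{equation}
where the displayed powers are whole runs. Thus the first letter $c'$ of $Vb$ is not $a$, and the last letter $c$ of $aV$ is not $b$. We allow $a=b$ when $V\ne\varepsilon$. Put $H=h+1$ and $K=k+1$, and define
\[
\mathcal D=\{d\ge1\mid Vb^dc=c'a^dV\},\qquad
\sigma=\gamma_1\Big(\min\{H,K\}-\frac n2\Big)+\sum_{d\in\mathcal D}\gamma_d.
\]

\begin{lemma}\label{shifts}
If $a=b$ and $|V|=1$, then $\mathcal D$ contains every $d\ge1$. In all other cases $|\mathcal D|\le1$, and $\mathcal D=\{1\}$ if $V=\varepsilon$.
\end{lemma}
\begin{proof}
The cases $V=\varepsilon$ and $a=b$, $|V|=1$ are immediate. If $a\ne b$, then counting the letters $a$ in $Vb^dc=c'a^dV$ gives $d=1$. If $a=b$ and $|V|\ge2$, then $V$ is a prefix of $c'a^dV$ and has at least two letters other than $a$. The number of letters between the first two of them is $d$.
\end{proof}

\begin{proposition}\label{second}
There is a constant $\lambda=\lambda(q,t)$ such that, for every fixed $\Lambda$, the pairs \eqref{form} with $h,k\ge n/2-\Lambda$ satisfy
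\[
N^m_{x,x'}=M-\theta\frac{(qn)^t}{t!}+(\sigma-\lambda)n^{t-1}+O(n^{t-2}).
\]
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

\subsection{Reduction to Two Long Runs}

Let $\mu_j(\eta)=\max_i\binom ji\eta^i(1-\eta)^{j-i}$. For $0\le\eta<1$, the maximum is attained at $i=\lfloor(j+1)\eta\rfloor$. Put $\Theta(p,\eta)=\mathbb E\,\mu_J(\eta)$, where $J\sim\mathrm{Bin}(t,p)$. Then $\theta=\Theta(1/q,1/2)$.

\begin{lemma}\label{modes}
If $p_1,p_2>0$ and $p=p_1+p_2\le1/q$, then
$\Theta(p,p_1/p)\ge\theta+2^{-t}\big(1/q-2\min\{p_1,p_2\}\big)$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

Let an insertion vector turn $x$ into $y$. Call an inserted letter \emph{doubling} if it equals the next original letter of $x$. Performing only the doubling insertions gives a stretch $\tilde x$ of $x$ with $\tilde x\preceq y$. We write $r_i+X_i$ for the length of its $i$th run.

\begin{lemma}\label{doubling}
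For every word $w$ with $|w|\ge n$, only $O(n^{t-1})$ insertion vectors on $x$ satisfy both $w\preceq y$ and $w\not\preceq\tilde x$.
\end{lemma}
\begin{proof}
For such a vector, the greedy scan of $y$ for $w$ matches some non-doubling inserted letter, say the $(s+1)$th inserted letter from the left. The first $s$ insertions can be chosen in $O(n^s)$ ways. Let $y_0$ be $x$ with only these insertions.

The scans of $y$ and $y_0$ agree until the letter in question is reached. At that moment, either $y_0$ ends, or its next letter is skipped, because the awaited letter is non-doubling. At most $|y|-|w|\le t$ letters have been skipped earlier. So the insertion takes place at the end of $y_0$ or just before one of its first $t+1$ skipped letters. This leaves $O(1)$ choices for it, and $O(n^{t-s-1})$ choices for the later insertions.
\end{proof}

\begin{proposition}\label{stable}
For every constant $C$ there is a constant $\Lambda$ with the following property. If $n$ is large and $N^m_{x,x'}\ge(1-\theta-C/n)M$, then
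\[
\{x,x'\}=\{Ua^{h+1}Vb^kW,\ Ua^hVb^{k+1}W\},
\]
where the displayed powers are whole runs and $h,k\ge n/2-\Lambda$.
\end{proposition}
\begin{proof}
By \eqref{defs}, we can form $N^m_{x,x'}$ disjoint couples, each consisting of an insertion vector on $x$ and one on $x'$ with the same output. As $\theta<1$, the number of couples has order $n^t$. If the skeletons differed, then we could assume that $x'\not\preceq\tilde x$ always holds, and Lemma~\ref{doubling} would allow only $O(n^{t-1})$ couples. Hence $\rho(x)=\rho(x')$.

Take any $i,j$ with $d_1=r_i-r_i'>0$ and $d_2=r_j'-r_j>0$. Apply Lemma~\ref{doubling} to the $t+1$ words $w$ obtained by lengthening the $i$th run of $x'$ by $0,1,\dots,t$. Together with Lemma~\ref{runs}, it gives $r_i'+X_i'\le r_i+X_i$ for all but $O(n^{t-1})$ couples. The same argument applies to $j$, and with $x$ and $x'$ interchanged. Thus all but $O(n^{t-1})$ couples satisfy
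\begin{equation}\label{shift}
(X_i',X_j')=(X_i,X_j)+\Delta,\qquad\text{where }\Delta=(d_1,-d_2).
\end{equation}
In particular, $d_1,d_2\le t$.

Let $p_1=r_i/(qn)$, $p_2=r_j/(qn)$ and $p=p_1+p_2\le1/q$. Let $f$ be the trinomial distribution on $\mathbb Z^2$ with parameters $t,p_1,p_2$. All but a fraction $O(1/n)$ of the insertion vectors use $t$ different gaps. So, for uniformly random vectors, the distributions of $(X_i,X_j)$ and $(X_i',X_j')$ are both within $O(1/n)$ of $f$. By \eqref{shift},
\[
N^m_{x,x'}/M\le\sum_{v\in\mathbb Z^2}\min\{f(v),f(v+\Delta)\}+O(1/n).
\]
A finitely supported non-negative sequence satisfies $\sum_l\min\{f_l,f_{l+1}\}\le\sum_lf_l-\max_lf_l$. Applying this to each coset of $\mathbb Z\Delta$, we obtain
\begin{equation}\label{cosets}
N^m_{x,x'}/M\le1-f(\mathcal G)+O(1/n)
\end{equation}
for every set $\mathcal G$ whose points lie in different cosets.

Let $\mathcal G$ consist of the points $(g_J,J-g_J)$, where $g_J=\lfloor(J+1)p_1/p\rfloor$ and $0\le J\le t$. Both coordinates are non-decreasing in $J$, so the points lie in different cosets. Moreover, $f(\mathcal G)=\Theta(p,p_1/p)$. Now \eqref{cosets}, Lemma~\ref{modes} and the hypothesis give $\min\{r_i,r_j\}\ge n/2-O(1)$.

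Every run whose lengths in $x$ and $x'$ differ can serve as $i$ or $j$. Hence, for large $n$, exactly two runs differ, and $d_1=d_2$. Suppose that $d_1\ge2$. Each coset lies on a line with constant coordinate sum, and $(1,0)$ and $(0,1)$ lie in different cosets. So we may add the missing one of these two points to $\mathcal G$. Then $f(\mathcal G)\ge\theta+t2^{1-t}\min\{p_1,p_2\}$, and \eqref{cosets} contradicts the hypothesis for large $n$. Thus $d_1=d_2=1$.
\end{proof}

The words $U$ and $W$ can be eliminated by an exact inequality.

\begin{lemma}\label{ends}
If $x=Ua^tv$ and $x'=Ua^tv'$, then replacing $U$ by $a^{|U|}$ in both words does not decrease $N^m_{x,x'}$.
\end{lemma}
\begin{proof}
For a uniformly random insertion vector, $1-N^m_{x,x'}/M$ is the total variation distance between the outputs of $x$ and $x'$. This distance cannot grow when the same random map is applied to both outputs. It therefore suffices to find one random map that converts the two old output distributions into the new ones.

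Put $\ell=|U|+t$, and condition on the number $j$ of inserted letters in the first $\ell$ positions of the output. The distribution of $j$ does not depend on the transmitted word. Given $j$, this prefix is a random output of $Ua^{t-j}$ under $j$ insertions, and it is independent of the rest of the output. Count its letters other than $a$, and subtract the number of such letters in $U$. The result $Z$ has the distribution $\mathrm{Bin}(j,1-1/q)$.

Replace the prefix by a uniformly random word of length $\ell$ with exactly $Z$ letters other than $a$. This rule uses neither $j$ nor the choice between $x$ and $x'$. Given $j$, the new prefix is distributed as an output of $a^{\ell-j}$ under $j$ insertions, because the probability of such an output depends only on its number of letters $a$. Hence the map has the required property.
\end{proof}

\subsection{Exact Value of $N_q^m(n,t)$ for Long Words}

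Let $N_A$ and $N_B$ be the values of $N^m_{x,x'}$ for the pairs of type A and type B.

\begin{theorem}\label{mainm}
For all $q,t\ge2$ there is $n_0$ such that, for $n\ge n_0$,
\[
N_q^m(n,t)=\begin{cases}N_B&\text{if $n$ is even,}\\ \max\{N_A,N_B\}&\text{if $n$ is odd.}\end{cases}
\]
For odd $n\ge n_0$, the maximum is $N_A$ if $\Gamma<2\gamma_1$, and $N_B$ if $\Gamma>2\gamma_1$. Moreover,
\[
N_q^m(n,t)=(1-\theta)\,q^t\binom{n+t}{t}+O(n^{t-1}).
\]
\end{theorem}
\begin{proof}
By Proposition~\ref{second}, both $N_A$ and $N_B$ equal $(1-\theta)M+O(n^{t-1})$. So Proposition~\ref{stable} applies to every extremal pair. By Lemma~\ref{ends} and its mirror image, some extremal pair has the form \eqref{form} with $h,k\ge n/2-\Lambda$. We compare such pairs by Proposition~\ref{second}, noting that $H+K=n+1-|V|$.

Suppose that $n$ is even or $V\ne\varepsilon$. Then $\min\{H,K\}\le\lfloor n/2\rfloor$, so
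$\sigma\le\gamma_1(\lfloor n/2\rfloor-n/2)+\Gamma$.
By Lemma~\ref{shifts}, type B attains this bound, and every other pair misses it by at least $\min\{\gamma_1,\gamma_2\}$.

Suppose that $n$ is odd and $V=\varepsilon$. Then type A has $\sigma=3\gamma_1/2$, and every other pair has $\sigma\le\gamma_1/2$.

For large $n$, a constant difference in $\sigma$ outweighs the error term. This proves the formula for $N_q^m(n,t)$ and its asymptotic form. For odd $n$, the criterion follows by comparing $3\gamma_1/2$ with $\Gamma-\gamma_1/2$.
\end{proof}

Both $N_A$ and $N_B$ are sums whose number of terms does not depend on $n$. Let $c=b$ for type A and $c=a$ for type B. From a common supersequence $y$, remove the shortest prefix containing $a^h$ and the shortest suffix containing $c^k$. Erase from the rest all letters outside $\{a,b\}$, and call the result $\omega$. An embedding of $x$ or $x'$ can use only letters $a$ of the prefix and only letters $c$ of the suffix. Counting the words $y$ with a given $\omega$, we get
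\begin{equation}\label{explicit}
N^m_{x,x'}=\sum_{l=0}^{n+t-h-k}\nu_l\sum_{\omega\in\{a,b\}^l}\min\left\{\binom{a^h\omega c^k}{x},\binom{a^h\omega c^k}{x'}\right\}.
\end{equation}
Here $n+t-h-k\le t+2$, and $\nu_l$ is the coefficient of $\zeta^{n+t-h-k-l}$ in $(1-(q-1)\zeta)^{-h-k}(1-(q-2)\zeta)^{-l-1}$.

\begin{corollary}
For fixed $q$ and sufficiently large $n$,
\[
N_q^m(n,2)=\begin{cases}\frac14(2q-1)(n+2)^2-2&\text{if $n$ is even,}\\[2pt] \frac14(n+3)\big((2q-1)n+4q-5\big)&\text{if $n$ is odd.}\end{cases}
\]
\end{corollary}
\begin{proof}
Here $\gamma_1=q-1$ and $\gamma_2=1/2$, so type A is extremal for odd $n$. In both parities, $h=k$. For type A, the non-zero inner sums in \eqref{explicit} are $h+2$ for $l=2$ and $(h+2)(h+3)$ for $l=3$. For type B, they are $h+2$ for $l=3$ and $h^2+8h+10$ for $l=4$. Substitution gives the claim.
\end{proof}

For $q=2$ and $n=3,4,5$, these expressions give $18,25,36$, as in \cite[Table~II]{JLLP}. Some restriction on $n$ is needed, since $N_2^m(2,2)=11$, whereas the expression gives $10$.

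Short words can also suggest the wrong extremal pair. For $q=2$ and $t=3$, the searches in \cite{JLLP} found type A to be extremal for $n=3,5,7$. In this case $\gamma_1=5/8$ and $\Gamma=3/2$, so type A is not extremal for any sufficiently large $n$.

\section{Conclusion}\label{conc}

We have determined the number of channels in the non-multiset insertion model for all $n$, $q$ and $t$, and its extremal pairs for $n\ge5$ and $t\ge2$. In the multiset model, we have determined the number of channels for all fixed $q,t\ge2$ and $n\ge n_0(q,t)$. We have not estimated $n_0(q,t)$. The multiset problem remains open for short words and for $t$ growing with $n$.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{modes}]
We first show that $\phi_j=\mu_j+\mu_{j+1}$ is minimal at $\eta=1/2$ for every $j\ge0$. The points $i/(j+1)$ and $i/(j+2)$ cut $[0,1]$ into intervals. On each interval, the maximizing indices of $\mu_j$ and $\mu_{j+1}$ are constants $i$ and $i'\in\{i,i+1\}$. There $\phi_j$ equals $\eta^i(1-\eta)^{j-i}$ times a positive affine function, so it is log-concave. Since $\phi_j(0)=\phi_j(1)=2$ is the maximum, the minimum is attained at a cut point in $(0,1)$.

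For $0<i<N$, put $Q(N,i)=\binom Ni(i/N)^i(1-i/N)^{N-i}$. Direct substitution gives
\[
\phi_j\Big(\frac i{j+1}\Big)=2Q(j+1,i),\qquad \phi_j\Big(\frac i{j+2}\Big)=\frac{2j+3}{j+1}\,Q(j+2,i).
\]
We have $Q(N,i+1)/Q(N,i)=(1+\frac1i)^i/(1+\frac1{N-i-1})^{N-i-1}$, so $Q(N,i)$ is least at $i=\lfloor N/2\rfloor$. The even one of $j+1$ and $j+2$ thus gives the point $\eta=1/2$. This settles $j=0$.

For $j\ge1$, write the odd one as $2m+1$, and put $c_m=\binom{2m}{m}4^{-m}$. By Bernoulli's inequality,
\[
Q(2m+1,m)=c_m\Big(1-\frac1{(2m+1)^2}\Big)^m\ge c_m\frac{4m+3}{4m+4}.
\]
If $j=2m$, then $\phi_j(1/2)=c_m\frac{4m+3}{2m+2}\le2Q(2m+1,m)$. If $j=2m-1$, then $\phi_j(1/2)=2c_m\le\frac{4m+1}{2m}Q(2m+1,m)$. Hence $\phi_j$ is minimal at $1/2$.

Now let $\eta=p_1/p$. As $p\le1/2$, we can generate $J$ as $\mathrm{Bin}(I,1/2)$ with $I\sim\mathrm{Bin}(t,2p)$. Given a value $I\ge1$, the mean of $\mu_J$ is $\frac12\mathbb E\,\phi_{J'}$, where $J'\sim\mathrm{Bin}(I-1,1/2)$. The event that $I\ge1$ and $J'=0$ has probability at least $2p\cdot2^{1-t}$, and $\phi_0(\eta)-\phi_0(1/2)=|\eta-1/2|$. Therefore
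\[
\Theta(p,\eta)-\Theta(p,1/2)\ge2^{1-t}p\,|\eta-1/2|=2^{-t}|p_1-p_2|.
\]
The sequence $\mu_j(1/2)$ is non-increasing and begins with $1,1/2$. Hence $-\partial_p\Theta(p,1/2)\ge t(1-p)^{t-1}/2\ge2^{-t}$ for $p\le1/2$, and so $\Theta(p,1/2)-\theta\ge2^{-t}(1/q-p)$. Adding the two inequalities completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{second}]
By reversal, we may assume that $H\ge K$. The numbers $|V|$, $H-n/2$ and $K-n/2$ are bounded. Put $z=a^hVb^k$ and $T=t+1$. The word $z$ has $n$ gaps.

For an insertion vector $e$ of weight $T$ on $z$, let $X(e)$ count the letters $a$ inserted in the first $H$ gaps, and let $Y(e)$ count the letters $b$ inserted in the last $K$ gaps. All other inserted letters are called \emph{foreign}. We write $e\to y$ if $e$ produces $y$.

By marking one letter of the first run in an embedding of $x$, we see that $H\binom yx=\sum_{e\to y}X(e)$. Likewise, $K\binom y{x'}=\sum_{e\to y}Y(e)$. Put $\xi=X/H-Y/K$ and $\xi^\pm=\max\{\pm\xi,0\}$. Then
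\begin{equation}\label{split}
M-N^m_{x,x'}=\sum_y\max\Big\{\sum_{e\to y}\xi(e),0\Big\}=R-S,
\end{equation}
where
\[
R=\sum_e\xi^+(e),\qquad S=\sum_y\min\Big\{\sum_{e\to y}\xi^+(e),\sum_{e\to y}\xi^-(e)\Big\}.
\]

\emph{Step 1: The sum $R$.} For a gap $g$, let $\ell_g$ be $q$, plus $u-1$ if $g$ is among the first $H$ gaps, plus $v-1$ if $g$ is among the last $K$ gaps. Then $\sum_eu^{X(e)}v^{Y(e)}$ is the complete homogeneous symmetric polynomial of degree $T$ in the $\ell_g$. In terms of the power sums $\pi_r=\sum_g\ell_g^r$, it equals
\[
\frac{\pi_1^T}{T!}+\frac{\pi_2\pi_1^{T-2}}{2(T-2)!}
\]
plus a fixed linear combination of products of at most $T-2$ power sums \cite[Section~I.2]{Mac}. Here $\pi_1=L+Hu+Kv$ with $L=qn-H-K$, and $\pi_2=\frac n2\big((q-1+u)^2+(q-1+v)^2\big)+O(1)$ coefficientwise. Put
\[
g_s(i,j)=\frac{H^iK^jL^{s-i-j}}{i!\,j!\,(s-i-j)!},
\]
which is read as zero if a factorial has a negative argument. The number of vectors with $(X,Y)=(i,j)$ is then $g_T(i,j)+\lambda_{ij}n^t+O(n^{t-1})$, where the constants $\lambda_{ij}$ depend only on $q$ and $t$.

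For large $n$, we have $\xi>0$ exactly when $X>Y$. Also,
\begin{equation}\label{xi}
\xi=2(X-Y)/n+O(n^{-2}).
\end{equation}
Hence $R=G+\lambda n^{t-1}+O(n^{t-2})$, where $\lambda=2\sum_{i>j}(i-j)\lambda_{ij}$ and
\[
G=\sum_{i>j}\big(g_t(i-1,j)-g_t(i,j-1)\big)=\sum_{i-j\in\{0,1\}}g_t(i,j).
\]
This is a homogeneous polynomial of degree $t$ in $H,K,n$. At $H=K=n/2$, its value is $\theta(qn)^t/t!$, and
\begin{align*}
\partial_HG&=\sum_{i-j=-1}g_{t-1}(i,j)-\sum_{i-j=1}g_{t-1}(i,j)=0,\\
\partial_KG&=\sum_{i-j=2}g_{t-1}(i,j)-\sum_{i=j}g_{t-1}(i,j)
=-n^{t-1}\sum_{0\le 2i<t}\frac{4^{-i}(q-1)^{t-1-2i}}{i!\,(i+1)!\,(t-1-2i)!}=-\gamma_1n^{t-1}.
\end{align*}
Taylor's formula now gives
\begin{equation}\label{R}
R=\theta\frac{(qn)^t}{t!}+\big(\lambda-\gamma_1(K-n/2)\big)n^{t-1}+O(n^{t-2}).
\end{equation}

\emph{Step 2: The outputs contributing to $S$.} The \emph{window} $\omega$ of an output $y$ is what remains after removing its first $h-2$ and last $k-2$ letters. It always contains the original letters of the central factor $aaVbb$ of $z$, and its length is bounded. We discard the $O(n^{T-2})$ vectors that put two or more inserted letters in the window. By \eqref{xi}, this changes $S$ by $O(n^{t-2})$.

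For a remaining vector, the window has the form $a^\alpha Vb^\beta$ with $\alpha,\beta\ge2$ once its foreign letter, if there is one, is deleted. We call $(\alpha,\beta)$ the \emph{reading} of the vector. Let $A_y$ count the letters $a$ to the left of the window, and let $B_y$ count the letters $b$ to its right. Then
\begin{equation}\label{XY}
X=A_y+\alpha-h,\qquad Y=B_y+\beta-k.
\end{equation}
So $y$ contributes to $S$ only if it has two different readings.

A word $a^\alpha Vb^\beta$ determines $\alpha$ and $\beta$ as the lengths of its first and last runs. Inserting a foreign letter lengthens neither of these runs, so it cannot give another word of this form. Consequently, two different readings both involve a foreign letter. We may write them as $(\alpha,\beta)$ and $(\alpha+d,\beta-d)$ with $d\ge1$. Let $p$ and $p'$ be the positions of their foreign letters in $\omega$.

The words $a^\alpha Vb^\beta$ and $a^{\alpha+d}Vb^{\beta-d}$ differ at the positions $\alpha+1$ and $\alpha+d+|V|$. Thus $\min\{p,p'\}\le\alpha+1$ and $\max\{p,p'\}>\alpha+d+|V|$. If $p<p'$, then the second reading shows that $\omega_p=a$, so this letter would not be foreign in the first reading. Hence $p'<p$, and comparing letters gives
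\begin{equation}\label{window}
\omega=a^\alpha Vb^d\,c\,b^{\beta-d}=a^\alpha c'a^dVb^{\beta-d}.
\end{equation}
In particular, $d\in\mathcal D$. Conversely, for $d\in\mathcal D$ the word \eqref{window} admits both readings. Each of them arises from a unique position of the foreign letter, since the displayed $c$ and $c'$ are runs of length one.

There is no third reading. If $|\mathcal D|\le1$, three readings would give two different elements of $\mathcal D$. Otherwise $a=b$ and $|V|=1$ by Lemma~\ref{shifts}, and $\omega$ has only two letters other than $a$.

\emph{Step 3: The sum $S$.} Fix $d\in\mathcal D$. Let the two readings give $(X,Y)=(i,j)$ and $(i+d,j-d)$, where $i\ge0$ and $j\ge d$. There are $l=t-i-j\ge0$ foreign letters outside the window. By \eqref{XY} and \eqref{window}, every choice of their positions and values determines exactly one such $y$. The number of these outputs is therefore
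\[
\binom{h+k-4}{l}(q-1)^l=\frac{((q-1)n)^l}{l!}\big(1+O(1/n)\big).
\]
Each of them is produced by $\binom{A_y}{i}\binom{B_y}{j}$ remaining vectors with the first reading and by $\binom{A_y}{i+d}\binom{B_y}{j-d}$ with the second. Here $A_y,B_y=n/2+O(1)$.

By \eqref{xi}, the leading terms of $\xi$ for the two readings have opposite signs exactly when $i<j<i+2d$. In that case, these outputs contribute
\[
\frac{((q-1)n)^l}{l!}\Big(\frac n2\Big)^{i+j-1}\min\left\{\frac{j-i}{i!\,j!},\frac{i-j+2d}{(i+d)!\,(j-d)!}\right\}+O(n^{t-2})
\]
to $S$. Otherwise they contribute $O(n^{t-2})$. Summing and using \eqref{gamma}, we get $S=n^{t-1}\sum_{d\in\mathcal D}\gamma_d+O(n^{t-2})$. Together with \eqref{split} and \eqref{R}, this proves the proposition.
\end{proof}

\end{document}
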